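\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{When Lattice Codes Are Necessary: Fixed-Blocklength Converses for Compressing and Computing a Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lattice Compress-and-Forward bins a quantized observation by reducing it modulo a lattice. We show that, in several asymptotic regimes, no code of the same fixed blocklength $n$ does better when a decoder wants the sum of several observations. In our model, $K$ encoders describe independent Gaussian vectors with $M$ messages each, and the decoder's side-information is the sum in Gaussian noise. We first let $M\to\infty$, with the source variance growing faster than $\log M$. For every $K\ge2$, and for $n\le9$ or $n=24$, we find the exact asymptotics of the least mean squared error. They are governed by Hermite's constant, and the bins of any asymptotically optimal sequence of codes locally approach, along a subsequence, cosets of one densest lattice. For other $n$, the same formula holds up to a relative error $O(4^n/K)$. We next let $K\to\infty$ with $M$ proportional to $K^{m/2}$ for an integer $1\le m\le n$, and show that lattice binning is optimal for every $n$ and every source variance. Finally, over a Gaussian multiple access channel with $K\to\infty$, modulo-lattice modulation is optimal for computing a Gaussian sum, and nested lattice codes minimize the error probability of Compute-and-Forward, at every blocklength and power. The limit $n\to\infty$ with $K$ fixed is not addressed.
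\end{abstract}

\section{Introduction}

Song and Devroye \cite{SD} built the Compress-and-Forward (CF) scheme of \cite{CEG} out of nested lattices, starting from a lattice Wyner-Ziv code. They asked whether lattices can match or exceed random codes in Gaussian networks, and proposed extending the scheme to larger networks and combining it with Compute-and-Forward. Behind this program lies a converse question. Lattices may simply be the structured codes that we know how to analyze, or the problem itself may force them on us. In this paper we exhibit Gaussian problems in which the second alternative holds. In one of them, two encoders are enough.

{\bf Where lattice codes are known to suffice.} Lattice codes achieve the capacity of the Gaussian channel \cite{EZ}, the Gaussian Wyner-Ziv function \cite{ZSE}, its joint source-channel version \cite{KZ}, and the Gaussian CF rate \cite{SD}. Unstructured codes achieve the same limits, so in these problems structure is a choice.

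{\bf Where structure is known to help.} K\"orner and Marton \cite{KM} showed that linear binning beats random binning when the decoder wants a modulo-two sum; see \cite{TW} for recent work on when such gains occur. Gaussian counterparts include the compression of a linear function \cite{KP,Wagner}, Compute-and-Forward \cite{NG}, and relaying under common interference \cite{SPS,GDY}. These works compare a structured scheme with particular random ensembles, or with outer bounds on the rate. They do not describe all optimal codes.

{\bf Lattice binning at a fixed blocklength.} The high-rate distortion of nested lattice Wyner-Ziv codes of fixed dimension was studied in \cite{LCLX}, and our achievability calculation in Section \ref{sec:high} is of the same kind. With one encoder, however, a bin only has to be a good packing, and it need not be a lattice coset. With several encoders, the \emph{sum} of the bins has to be a good packing. Our converses exploit this stronger requirement.

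{\bf Structure theorems in neighboring fields.} The closest precedents we know come from data streams, where algorithms for functions of a sum of many updates can be replaced by linear sketches at some cost in size \cite{LNW,HLY}. Our problems have noise, distortion and power constraints, and we determine exact constants. We borrow two ideas. Sets with small sumsets are close to cosets, as in the theorems of Kneser \cite{Kneser} and Freiman \cite{Freiman}. Sums of many independent terms are nearly translation invariant, which one proves by extracting fair coin flips from them \cite{Mineka}. We prove the versions that we need.

{\bf Contribution and paper organization.} We prove three converses over all codes of a given blocklength $n$. Section \ref{sec:prelim} collects the tools. In Section \ref{sec:high}, Theorem \ref{thm:high} treats a fixed number $K\ge2$ of encoders, at high resolution and large source variance. For $n\le9$ and $n=24$ it shows that lattice binning is asymptotically optimal and is locally forced. For other $n$ it shows optimality up to a relative error $O(4^n/K)$. In Section \ref{sec:many}, Theorem \ref{thm:many} lets $K\to\infty$, and needs neither high resolution, large variance nor a restriction on $n$. In Section \ref{sec:mac}, Theorem \ref{thm:mac} replaces the digital links by a Gaussian multiple access channel, again with $K\to\infty$. Section \ref{sec:conclusion} concludes.

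\section{Preliminaries on lattices and sums}
\label{sec:prelim}

Logarithms are natural, $\bar\Phi$ is the standard Gaussian tail function, and $Z_\Sigma$ denotes an independent $\mathcal N(0,\Sigma)$ vector. We use the following notions.

$\bullet$ A closed subgroup $\Lambda$ of $\R^d$ is the orthogonal sum of a subspace and a discrete group. It is a {\it lattice} if it is discrete of rank $d$. We write $x\bmod\Lambda$ for a shortest vector in $x+\Lambda$, with ties broken by a fixed rule.

$\bullet$ A {\it packing} is a nonempty set $A\subset\R^n$ whose distinct points are at distance at least $1$. Its {\it upper density} is $\limsup_{\ell\to\infty}|A\cap[-\ell,\ell]^n|/(2\ell)^n$. Let $\varrho$ be the supremum of this over all packings, and $\varrho_L$ its maximum over lattice packings. Then $\varrho_L=\gamma_n^{n/2}$, where $\gamma_n$ is {\it Hermite's constant}.

$\bullet$ Let $\kappa_n=\varrho/\varrho_L$. The Minkowski-Hlawka bound gives $\kappa_n\le2^{n-1}$ \cite{CS}. Comparing the upper bounds of Cohn and Elkies \cite{CE} with known lattices gives
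\begin{equation}
\kappa_n<1.34<\sqrt2\qquad\text{for }n\le9\text{ and }n=24. \label{eq:kappa}
\end{equation}
The worst case is $n=9$, where the center densities are $0.0590$ and $0.0442$.

$\bullet$ {\it Zador's theorem} \cite{Zador}, \cite[Thm.~6.2]{GL} states that for a density $p$ on $\R^d$ with bounded support, the least mean squared error of an $M$-point quantizer is
\[ (1+o(1))\,d\,G_d\,\|p\|\,M^{-2/d},\qquad \|p\|:=\Big(\int p^{d/(d+2)}\Big)^{(d+2)/d}, \]
where $G_d>0$ depends only on $d$. A uniform density on a set of volume $v$ has $\|p\|=v^{2/d}$.

Our first lemma says that discarding a rare event does not improve on Zador's constant.

\begin{lem}\label{lem:zador}
Let $S$ have a density $p$ with bounded support in $\R^d$, let $\det H=1$, and let $\delta>0$. There are $\epsilon>0$ and $M_0$ such that the following holds. If $M\ge M_0$, and $\widehat S$ lies in a fixed set of at most $M$ points on an event $\mathcal E$ of probability at least $1-\epsilon$, then
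\[ E\big[\|H(S-\widehat S)\|^2;\mathcal E\big]\ge(1-\delta)\,d\,G_d\,\|p\|\,M^{-2/d}. \]
\end{lem}
\begin{proof}
Enlarge the set by a grid of at most $\theta M$ points that covers the support to within $O((\theta M)^{-1/d})$. This gives a quantizer for $HS$ whose error is at most the left side plus $O(\epsilon(\theta M)^{-2/d})$. Apply Zador's theorem to $HS$, and choose first $\theta$ and then $\epsilon$ small.
\end{proof}

The second lemma produces a lattice from a few summands. Here $A+B$ and $A-A$ are the sets of all sums and differences, and $jB=B+\dots+B$.

\begin{lem}\label{lem:sumset}
Let $A+B$ be a packing, where $A$ and $B$ have upper densities $a$ and $b$.

(a) If $a>\varrho/2$, then $B-B\subseteq A-A$.

(b) If $ab>\varrho^2/2$, then $A-A=B-B$, and this set is a lattice packing. Hence always $ab\le\max(\varrho^2/2,\varrho_L^2)$.

(c) If $A_1+\dots+A_K$ is a packing, then fewer than $2\kappa_n^2$ of the $A_k$ have upper density above $\varrho_L$.
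\end{lem}
\begin{proof}
Suppose that along some sequence of growing cubes $A$ has density $a$, and $A+B$ has upper density at most $a+\epsilon$. Densities of packings along these cubes are unchanged by translation. Let $|t|_A$ be the upper density of $(A+t)\setminus A$ along them. This function is subadditive in $t$, and $|t|_A<a$ implies $t\in A-A$. For $x,y\in B$, both $A+x$ and $A+y$ lie in $A+B$, so $|x-y|_A\le\epsilon$. Therefore
\begin{equation}
j(B-B)\subseteq A-A\qquad\text{whenever } j\epsilon<a. \label{eq:incl}
\end{equation}
Taking $\epsilon=\varrho-a$ and $j=1$ proves (a).

For (b), let $a\ge b$. Then $b>\varrho/2$, so $A-A\subseteq B-B$ by (a). Also $a>\varrho/\sqrt2>2\varrho/3$, so $2(B-B)\subseteq A-A$ by \eqref{eq:incl}. Thus $A-A=B-B$ is a group. It has positive density and no nonzero vector shorter than $1$.

For (c), we may assume $\kappa_n>1$. Suppose that $q+1\ge2\kappa_n^2$ of the sets have upper density above $\varrho_L$. Choose cubes along which the first of them attains its upper density and all their partial sums have densities. These densities increase within $(\varrho_L,\varrho]$. So some partial sum $A$ and the next set $B$ satisfy the supposition above with $a>\varrho_L$ and $\epsilon=\varrho_L(\kappa_n-1)/q$. Let $J=\lceil\kappa_n\rceil$. Since $q\ge(2J-1)(\kappa_n-1)$, we get $(2J-1)(B-B)\subseteq A-A$.

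Let $\Gamma$ be the group generated by $B-B$, and measure word length in these generators. Suppose some element has length $2J-2$. Take a shortest word for it, and let $t_i$ be the sum of its first $2i$ letters, $0\le i<J$. The $J$ sets $B+t_i$ are disjoint, because $t_i-t_j$ has length at least $2$ for $i\ne j$. Their union is a packing, because its differences lie in $(2J-1)(B-B)$. But its upper density exceeds $J\varrho_L\ge\varrho$. Hence no such element exists, and $\Gamma\subseteq A-A$. Then $\Gamma$ is a lattice packing that contains a translate of $B$, whose upper density exceeds $\varrho_L$. This is a contradiction.
\end{proof}

The third lemma produces a group from many summands. It concerns $F\times\R^d$, where $F$ is a finite abelian group, possibly trivial. The noise $\Xi$ is uniform on $F$ and independently standard Gaussian on $\R^d$. The quantity to be estimated, $W$, is either the $F$-component of $\Xi$, with error probability as the loss, or a fixed linear function of its Gaussian component, with squared error as the loss. We write $\risk(W|O)$ for the least expected loss given $O$. This risk is uniformly continuous in the total variation distance between laws of $(W,O)$. For squared error, this follows by clipping the estimate at a large level.

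\begin{lem}\label{lem:many}
For each $K$, let $\xi=\sum_{k\in I}\xi_k$ and $\zeta=\sum_{k\in I'}e_k$, where $I$ and $I'$ are disjoint, and the pairs $(\xi_k,V_k)$ and $(e_k,V_k)$ are independent of one another and of $\Xi$. Let $V$ be the collection of all $V_k$, and let $\xi_k'$ be a conditionally independent copy of $\xi_k$ given $V_k$. Assume that, as $K\to\infty$:

(i) $|I|\to\infty$, and the average over $k\in I$ of the law of $\xi_k-\xi_k'$ converges weakly to a law $\lambda$;

(ii) $e_k\in\R^d$, $E[e_k|V_k]=0$, the $e_k$ are uniformly bounded by $o(1)$, and $\sum_{k\in I'}E[e_ke_k^T]\to\Sigma$.

Let $\Gamma$ be the closed group generated by $\supp\lambda$. Then
\[ \liminf_{K\to\infty}\risk(W\,|\,\xi+\zeta+\Xi,\,V)\ge\risk\big(W\,|\,(\Xi+Z_\Sigma)\bmod\Gamma\big). \]
Either sum may be absent, in which case $\Gamma=\{0\}$ or $\Sigma=0$.
\end{lem}
\begin{proof}
Fix a small $\epsilon>0$ and write $\Xi=\Xi_1+\epsilon Z_2+\epsilon Z_3$, with independent terms and $Z_2,Z_3$ standard Gaussian on $\R^d$. Replacing $W$ by the same function $W_1$ of $\Xi_1$ changes any risk by $O(\epsilon)$.

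We first show that for every $t\in\Gamma$,
\begin{equation}
d_{TV}\big((V,\xi+\epsilon Z_3+t),\,(V,\xi+\epsilon Z_3)\big)\to0. \label{eq:period}
\end{equation}
The $t$ with this property form a group. The group is closed, since a shift by $x\in\R^d$ costs $O(\|x\|/\epsilon)$. So let $t\in\supp\lambda$, and fix $J$ and a small $\eta$. Condition on $V$ and on the unordered pairs $\{\xi_k,\xi_k'\}$. Each $\xi_k$ is then selected from its pair by an independent fair coin. The number of pairs with a difference within $\eta$ of $t$ is a sum of independent indicators whose mean tends to infinity. So there are $J$ such pairs with probability tending to one. Condition on the coins of all other pairs. Then $\xi$ is within $J\eta$ of a constant plus $t$ times a Binomial$(J,\frac12)$ variable. The distance in \eqref{eq:period} is therefore at most $O(J\eta/\epsilon+J^{-1/2})+o(1)$. Let $\eta\to0$ and then $J\to\infty$.

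Next, the entries of $\sum_kE[e_ke_k^T|V_k]$ have variance $o(1)$ by (ii), so this matrix tends to $\Sigma$ in probability. By the Lindeberg theorem, applied conditionally on $V$, we may replace $\zeta+\epsilon Z_2$ by $Z_\Sigma+\epsilon Z_2$ at a cost $o(1)$ in total variation.

The observation is now $\Theta+\xi+\epsilon Z_3$, where $\Theta=\Xi_1+\epsilon Z_2+Z_\Sigma$. The difference between $\Theta$ and $\Theta\bmod\Gamma$ lies in $\Gamma$, and $(W_1,\Theta)$ is independent of $(V,\xi,Z_3)$. By \eqref{eq:period} and dominated convergence, we may replace the observation by $(\Theta\bmod\Gamma)+\xi+\epsilon Z_3$. The risk is then at least $\risk(W_1|\Theta\bmod\Gamma)$. Finally, replace $W_1$ by the same function of $\Xi_1+\epsilon Z_2$, at a cost $O(\epsilon)$, and note that $\Xi_1+\epsilon Z_2$ tends to $\Xi$ in total variation as $\epsilon\to0$.
\end{proof}

\section{Lattice binning at high resolution}
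\label{sec:high}

{\bf Problem statement.} Encoder $k$ observes $S_k\sim\mathcal N(0,PI_n)$ and sends $U_k=f_k(S_k)\in\{1,\dots,M\}$, where $f_k$ is any measurable map. The sets $f_k^{-1}(u)$ are its {\it bins}. The decoder receives all $K$ messages and the side-information
\[ T=S+W,\qquad S=S_1+\dots+S_K,\qquad W\sim\mathcal N(0,I_n), \]
where $S_1,\dots,S_K,W$ are independent. The distortion is $D=\frac1nE\|S-\widehat S\|^2$, and $D^*$ is its infimum over all codes. Estimating $S$ is the same as estimating $W$. Shared randomness does not lower $D^*$, since one may fix its best value.

In CF terms, relay $k$ overhears one signal and the destination hears the superposition of all of them. For $K=1$ this is, after scaling, the $(X+Z_1,X+Z_2)$ model of \cite{SD}. By {\it lattice binning} we mean that every encoder reduces its observation, possibly dithered, modulo one common lattice and quantizes the result. Put
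\[ r^2=\frac{16}{n}\ln M,\qquad \tau=rM^{-1/n},\qquad\text{so that}\quad e^{-r^2/8}=M^{-2/n}. \]
Given an integer $R$, partition $\R^n$ into cubes of side $Rr$, and let $C_k$ be the cube that contains $S_k$. Let $S_k'$ be a conditionally independent copy of $S_k$ given $(U_k,C_k)$. Thus $S_k$ and $S_k'$ are two nearby points of one bin.

\begin{thm}\label{thm:high}
Fix $n\ge1$ and $K\ge2$. Let $M\to\infty$ with $P/\ln M\to\infty$, and put
\[ D_0=\frac{KG_n\tau^2}{\gamma_n}=\frac{16\,K\,G_n}{n\,\gamma_n}\cdot\frac{\ln M}{M^{2/n}}. \]

(a) Lattice binning achieves $D\le(1+o(1))D_0$, and $D^*\ge(1-2\kappa_n^2/K-o(1))D_0$.

(b) If $\kappa_n\le\sqrt2$, then $D^*=(1+o(1))D_0$.

(c) Let $\kappa_n<\sqrt2$. For any sequence of codes with $D=(1+o(1))D_0$, there are a subsequence and a densest lattice packing $\Gamma$ such that, for every $k$ and $R$,
\[ \dist\big((S_k-S_k')/r,\ \Gamma\big)\to0\quad\text{in probability}. \]
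By \eqref{eq:kappa}, parts (b) and (c) hold for $n\le9$ and $n=24$.
\end{thm}

We give the scheme first and then the converse.

\medskip
{\bf Encoding.} Fix $\eta>0$, and let $\Lambda$ be a densest lattice scaled to minimum distance $(1+\eta)r$. Encoder $k$ forms $(S_k+\Delta_k)\bmod\Lambda$, with an independent uniform dither $\Delta_k$. It applies an optimal $M$-point quantizer for the uniform law on the Voronoi region, with output $\widehat S_k$ and error $E_k$. The errors are independent and centered, and
\[ E\|E_k\|^2=(1+o(1))(1+\eta)^2nG_n\tau^2/\gamma_n. \]
They are also uniformly $o(r)$, since an uncovered ball of radius proportional to $r$ would make the mean squared error proportional to $r^2$.

{\bf Decoding.} The decoder computes
\[ \widehat W=\Big(T+\sum_k\Delta_k-\sum_k\widehat S_k\Big)\bmod\Lambda=\Big(W+\sum_kE_k\Big)\bmod\Lambda \]
and outputs $T-\widehat W$. If $\|W\|\le(1+\eta/2)r/2$, the modulo operation has no effect for large $M$, and the error is $\sum_kE_k$. Otherwise the error has norm at most $\|W\|+O(r)$. This event contributes $\exp(-(1+\eta/2)^2r^2/8+o(r^2))=o(\tau^2)$. Letting $\eta\to0$ proves achievability.

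\medskip
{\bf A two-point bound.} For the converse, consider any sequence of codes with $D=O(\tau^2)$. We allow a different integer $R_k$ for each encoder. Fix a set $I$ of encoders. Reveal to the decoder all cubes, the $S_k$ for $k\notin I$, and the unordered pair formed by the tuples $(S_k)_{k\in I}$ and $(S_k')_{k\in I}$. Then $S$ is uniform on two points at distance $\delta_I=\|\sum_{k\in I}(S_k-S_k')\|$. Any test between them errs with probability at least $\bar\Phi(\delta_I/2)$, so
\begin{equation}
nD\ge\tfrac14E\big[\delta_I^2\,\bar\Phi(\delta_I/2)\big]. \label{eq:two}
\end{equation}
Since $D\le M^{-2/n+o(1)}$ and $\bar\Phi(\theta r/2)=M^{-2\theta^2/n+o(1)}$, it follows that
\begin{equation}
\Pr\{\theta_1r<\delta_I<\theta_2r\}\to0\qquad\text{for all }0<\theta_1<\theta_2<1. \label{eq:gap}
\end{equation}
Moreover, for fixed $L$ and large $M$ we have $\delta^2\bar\Phi(\delta/2)\ge L^2\tau^2\bar\Phi(1/2)$ throughout $L\tau<\delta\le r/2$, as one sees by treating $\delta\le1$ and $\delta>1$ separately. Hence
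\begin{equation}
\limsup\ \Pr\{L\tau<\|S_k-S_k'\|\le r/2\}=O(L^{-2}). \label{eq:tight}
\end{equation}

{\bf The limiting bins.} Take the conditional law of $S_k$ given $(U_k,C_k)$, and translate and divide by $r$ so that it lives on $[0,R]^n$. This is a random element of the compact space of probability measures on $[0,R]^n$. Pass to a subsequence along which its distribution converges for every $k$ and $R$. Let $\mathcal M_k(R)$ be the support of the limiting distribution. We claim that
\begin{equation}
\supp\pi_1+\dots+\supp\pi_K\ \text{ is a packing for all }\pi_k\in\mathcal M_k(R_k). \label{eq:pack}
\end{equation}
Otherwise there are $x_k,x_k'\in\supp\pi_k$ with $0<\|\sum_k(x_k-x_k')\|<1$. Fix small open balls around these points. For some $c>0$, the measures that give mass more than $c$ to each of the two balls of encoder $k$ form an open neighborhood of $\pi_k$. So the rescaled $S_k$ and $S_k'$ fall in these balls with probability bounded away from zero. The encoders are independent, and this contradicts \eqref{eq:gap}.

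In particular, $N_k(R)=\max\{|\supp\pi|:\pi\in\mathcal M_k(R)\}$ is finite.

{\bf The quantization error.} Fix $k$ and $R$, and write $N=N_k(R)$. The function $\pi\mapsto\min_{|A|\le N}\int\dist(x,A)\,d\pi$ is continuous and vanishes on $\mathcal M_k(R)$. So for each value of $(U_k,C_k)$ we can choose $N$ points such that, with probability tending to one, $S_k$ is within $r/4$ of one of them. Assigning it to the nearest one divides this part of the bin into at most $N$ {\it pieces} of diameter at most $r/2$.

Let piece $i$ have conditional probability $p_i$, and let two independent points of it be more than $L\tau$ apart with probability $\alpha_i$. By the Cauchy-Schwarz inequality and \eqref{eq:tight},
\[ E\sum_ip_i\alpha_i\le\Big(N\,E\sum_ip_i^2\alpha_i\Big)^{1/2}\le O(\sqrt N/L)+o(1). \]
Each piece has a center such that a random point of the piece is farther than $L\tau$ from it with probability at most $\alpha_i$. If $S_k$ lies in a piece and within $L\tau$ of its center, let $V_k$ reveal the message, the cube, the piece and this fact. Otherwise let $V_k=S_k$. The second case has probability $O(\sqrt N/L)+o(1)$. The errors $e_k=S_k-E[S_k|V_k]$ are independent, centered, and bounded by $2L\tau$.

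In the first case, $E[S_k|V_k]$ takes at most $MN$ values in each cube. Since $P/r^2\to\infty$, the source density varies by a factor $1+o(1)$ over $C_k$, with probability tending to one. Lemma \ref{lem:zador}, applied in each cube where the second case is rare, gives
\[ E\|e_k\|^2\ge(1-\epsilon_L-o(1))\,nG_n\tau^2\,(N/R^n)^{-2/n}, \]
where $\epsilon_L\to0$ as $L\to\infty$.

A decoder that knows every $V_k$ must estimate $e=\sum_ke_k$ from $e+W$. Since $\|e\|\le2KL\tau\to0$, the likelihood ratios between values of $e$ tend to one, and $E[e|V,e+W]/\tau\to0$ in probability, boundedly. Thus $nD\ge\sum_kE\|e_k\|^2-o(\tau^2)$. Letting $L\to\infty$, and then each $R_k\to\infty$ along a suitable sequence, we get
\begin{equation}
\liminf\frac{D}{G_n\tau^2}\ge\sum_{k=1}^K\beta_k^{-2/n},\qquad\beta_k=\liminf_{R\to\infty}\frac{N_k(R)}{R^n}. \label{eq:sum}
\end{equation}

{\bf From sums of bins to lattices.} For each $R$, take a support of size $N_k(R)$ and subtract from it a uniform random point of $[0,R]^n$. Packings, together with the empty set, form a compact space under local convergence, so these random sets converge in law along a subsequence. The limit has on average at least $\beta_k(2\ell)^n$ points in $[-\ell,\ell]^n$. By the reverse Fatou lemma, some set $A_k$ in the support of its law has upper density $a_k\ge\beta_k$. Each $A_k$ is a local limit of translated supports. The property of having norm $0$ or at least $1$ is preserved by limits, so \eqref{eq:pack} shows that $A_1+\dots+A_K$ is a packing.

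By Lemma \ref{lem:sumset}(c), $\sum_ka_k^{-2/n}\ge(K-2\kappa_n^2)/\gamma_n$. With \eqref{eq:sum}, this proves (a).

If $\kappa_n\le\sqrt2$, Lemma \ref{lem:sumset}(b) gives $a_ja_k\le\varrho_L^2$ for $j\ne k$. Therefore
\[ \tfrac12\big(a_j^{-2/n}+a_k^{-2/n}\big)\ge(a_ja_k)^{-1/n}\ge1/\gamma_n. \]
Averaging over the pairs proves (b).

In (c), equality holds throughout, so $a_k=\varrho_L$ for every $k$. Since $\varrho_L^2>\varrho^2/2$, Lemma \ref{lem:sumset}(b) shows that all the sets $A_k-A_k$ equal one lattice packing $\Gamma$, which must be a densest one. Now take any $\pi\in\mathcal M_k(R)$ and any $j\ne k$. By \eqref{eq:pack} and a limit, $A_j+\supp\pi$ is a packing. Lemma \ref{lem:sumset}(a) gives $\supp\pi-\supp\pi\subseteq\Gamma$. So the limit law of $(S_k-S_k')/r$ is carried by $\Gamma$, which proves (c). \hfill$\square$

\medskip
{\bf Remarks.} The theorem forces the coarse lattice, that is, the binning. The fine quantizer only has to be an optimal vector quantizer. For $n=1,2$ a lattice attains $G_n$, so there a nested lattice pair is asymptotically optimal among all codes. The proof does not require the densest sphere packing to be known, or to be a lattice: a bound within a factor $\sqrt2$ is enough. For $n=3$, the hexagonal close packing is as dense as the face-centered cubic lattice, yet part (c) rules it out as the pattern of the bins.

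\section{Lattice binning with many encoders}
\label{sec:many}

We keep the model of Section \ref{sec:high}, now with $P$ fixed and $K\to\infty$. For a discrete subgroup $\Lambda$ of $\R^m$, let $p_\Lambda$ be the density of an $\mathcal N(0,PI_m)$ vector reduced modulo $\Lambda$. With $W\sim\mathcal N(0,I_m)$, define
\[ \psi(\Sigma,\Lambda)=\risk\big(W\,|\,(W+Z_\Sigma)\bmod\Lambda\big),\qquad \varphi_m(\mu)=\inf\psi(\Sigma,\Lambda). \]
The infimum is over lattices $\Lambda\subset\R^m$ and positive definite $\Sigma$ with
\begin{equation}
(\det\Sigma)^{1/m}=G_m\,\|p_\Lambda\|\,\mu^{-2/m}. \label{eq:det}
\end{equation}
We have $\varphi_m(\mu)\le1$: take a large cubic lattice and a diagonal $\Sigma$ with $m-1$ entries tending to zero.

\begin{thm}\label{thm:many}
Fix $n\ge1$, $P>0$, $\mu>0$ and an integer $1\le m\le n$. If $K\to\infty$ and $M/K^{m/2}\to\mu$, then
\[ nD^*\to n-m+\varphi_m(\mu). \]
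This limit is approached by applying lattice binning to $m$ coordinates and ignoring the rest.
\end{thm}

{\bf Encoding.} Fix $(\Sigma,\Lambda)$ satisfying \eqref{eq:det}. Let $c=(\det\Sigma)^{1/m}$, and choose $H$ with $\det H=1$ and $H\Sigma H^T=cI$. Each encoder reduces its first $m$ coordinates modulo $\Lambda$ and uses an $M$-point quantizer that minimizes $E\|HE_k\|^2$. The errors $E_k$ are independent and centered, and $K\,E\|HE_k\|^2\to mc$.

Let $C$ be any limit of $K\operatorname{Cov}(HE_k)$. By Zador's theorem, $\tr(H'CH'^T)\ge mc$ whenever $\det H'=1$, so $\det C\ge c^m$. Since $\tr C=mc$, we get $C=cI$. For $\delta>0$, the event $\|E_k\|>\delta$ has vanishing probability, so Lemma \ref{lem:zador} gives $K\,E[\|E_k\|^2;\|E_k\|>\delta]\to0$. By the Lindeberg theorem, $\sum_kE_k$ converges in law to $Z_\Sigma$.

{\bf Decoding.} As before, the decoder computes $(W+\sum_kE_k)\bmod\Lambda$ in the first $m$ coordinates. It applies the conditional mean estimator for the Gaussian limit, which is bounded and continuous on the torus. The error tends to $\psi(\Sigma,\Lambda)$. In each remaining coordinate it outputs $T$, with error $1$.

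\medskip
{\bf Losing a direction.} Say that a sequence of codes {\it loses a direction} if the largest eigenvalue of the error covariance of its optimal decoder has lower limit at least $1$. Suppose that revealing some $V_k$ for each encoder leaves independent errors $e_k=S_k-E[S_k|V_k]$ that are uniformly $o(1)$, with $\sum_kE\|e_k\|^2\to\infty$. Then a direction is lost.

Indeed, fix $b>0$ and reveal enough of the $S_k$ that the remaining covariance has trace tending to $b$. Along any subsequence where this covariance converges, the limit has an eigenvalue $\sigma\ge b/n$. Lemma \ref{lem:many} bounds the error along its eigenvector from below by $\sigma/(1+\sigma)$. Now let $b\to\infty$.

{\bf The converse for $m=n$.} Work along a subsequence that attains $\liminf D$. If a direction is lost along a further subsequence, we are done, because $\varphi_n\le1$.

Let $S_k'$ now be a conditionally independent copy of $S_k$ given $U_k$ alone. The laws of $S_k-S_k'$ are tight, so we may assume that their average over $k$ converges to a law $\lambda$. Choose a set $I$ of $\lceil\sqrt K\rceil$ encoders over which the average has the same limit; a random set does so, by the law of large numbers. Let $\Gamma$ be the closed group generated by $\supp\lambda$. If $\Gamma$ contains a line, the component of $W$ along it is independent of $W\bmod\Gamma$, and Lemma \ref{lem:many} shows that a direction is lost. So assume that $\Gamma$ is discrete.

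Since $\lambda$ is carried by $\Gamma$, there are points $c_k(u)$, chosen among the values of $S_k'$, and a sequence $\eta\to0$ such that
\begin{equation}
\frac1K\sum_k\Pr\{\dist(S_k,c_k(U_k)+\Gamma)>\eta\}\to0. \label{eq:coset}
\end{equation}
For $k\in I$, let $V_k=U_k$. For $k\notin I$, let $V_k=S_k$ on the exceptional event in \eqref{eq:coset}. Otherwise let $V_k$ consist of $U_k$ and the nearest point of $c_k(U_k)+\Gamma$. Then $\|e_k\|\le2\eta$ for $k\notin I$. By the preceding paragraph, we may assume that $\sum_{k\notin I}E[e_ke_k^T]$ converges to a finite $\Sigma$.

To bound $\Sigma$, fix $H$ with $\det H=1$. Fix closed cubes $C_1,\dots,C_J$, of volumes $v_j$, whose translates by $\Gamma$ are all disjoint. Fix a finite set $\Gamma_0\subset\Gamma$, and let $q_j$ be the sum over $t\in\Gamma_0$ of the minimum of the source density on $C_j+t$. For a given encoder, let $M_j$ count the messages $u$ for which $c_k(u)$ is within $\eta$ of $C_j+\Gamma$. For small $\eta$, we have $\sum_jM_j\le M$, and off the exceptional event $E[S_k|V_k]$ takes at most $M_j$ values on each $C_j+t$. For all but $o(K)$ encoders, the exceptional set has volume $o(1)$ in these finitely many cubes. So for every $\theta>0$, Lemma \ref{lem:zador} and H\"older's inequality give
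\begin{align*}
E\|He_k\|^2&\ge(1-o(1))\,nG_n\sum_jq_jv_j^{1+2/n}(M_j+\theta M)^{-2/n}\\
&\ge(1-o(1))\,nG_n\big((1+J\theta)M\big)^{-2/n}\Big(\sum_jv_jq_j^{n/(n+2)}\Big)^{(n+2)/n}.
\end{align*}
Sum over $k$ and let $\theta\to0$. Then let $\Gamma_0$ exhaust $\Gamma$, and let ever smaller cubes fill its Voronoi region. We obtain $\tr(H\Sigma H^T)\ge nG_n\|p_\Gamma\|\mu^{-2/n}$. Minimizing over $H$ gives
\[ (\det\Sigma)^{1/n}\ge G_n\|p_\Gamma\|\mu^{-2/n}. \]
Lemma \ref{lem:many}, with $\xi_k=S_k$ for $k\in I$, gives $\liminf nD\ge\psi(\Sigma,\Gamma)$.

If $\Gamma$ has full rank, scale $\Sigma$ down until \eqref{eq:det} holds. This cannot increase $\psi$, so $\psi(\Sigma,\Gamma)\ge\varphi_n(\mu)$. Otherwise, first complete $\Gamma$ to a lattice by adding orthogonal generators of length $\ell$. This does not increase $\|p_\Gamma\|$, because $x^{n/(n+2)}$ is subadditive. It changes $\psi$ by $o(1)$ as $\ell\to\infty$, because the two reductions of $W+Z_\Sigma$ agree with probability tending to one.

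{\bf The converse for $m<n$.} Consider the problem in any dimension $d>m$, and allow each encoder to depend on its own independent variable known to the decoder. Let $V_k$ consist of this variable, $U_k$, and the cube of side $\eta=1/\ln K$ that contains $S_k$. The differential entropy satisfies $h(S_k|V_k)\ge d\ln\eta-\ln M-o(1)$. Hence $\sum_kE\|e_k\|^2$ is at least a constant times $K\eta^2M^{-2/d}$, which tends to infinity, and a direction is lost.

Apply this with $d=n$. For each $K$, choose a unit vector along which the error is at least $1-o(1)$, and reveal the components of $W$ and of every $S_k$ along it. By rotation invariance, what remains is a problem of the same kind in dimension $n-1$. Repeating the step gives $n-m$ orthogonal directions, each with error at least $1-o(1)$. In their orthogonal complement, condition on everything revealed and apply the converse already proved in dimension $m$. Adding these bounds completes the proof of Theorem \ref{thm:many}. \hfill$\square$

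\section{Lattice coding for Compute-and-Forward}
\label{sec:mac}

{\bf Problem statement.} We now replace the digital links by $m$ uses of a Gaussian multiple access channel, where $m\ge1$ is arbitrary. Transmitter $k$ sends $X_k=f_k(S_k)\in\R^m$ with $E\|X_k\|^2\le mP_c$. The receiver observes
\[ Y=X_1+\dots+X_K+Z,\qquad Z\sim\mathcal N(0,I_m), \]
and wants $S=\sum_kS_k$. In the {\it analog task}, the $S_k$ and $T=S+W$ are as in Section \ref{sec:high}, and the loss is squared error. In the {\it digital task}, the $S_k$ are independent and uniform on a finite abelian group $F$, and the loss is the error probability. To treat both together, we give the digital receiver the useless side-information $T=S+W$, with $W$ uniform on $F$.

A {\it lattice scheme} consists of a closed subgroup $\Lambda\subseteq\R^m$, a homomorphism $\phi$ from the source alphabet to $\R^m/\Lambda$, and a vector $c$. In the analog task, $\phi$ is induced by a matrix. Every transmitter sends
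\[ X_k=(\phi(S_k)+c)\bmod\Lambda, \]
and this must satisfy the power constraint.

\begin{thm}\label{thm:mac}
Fix $m$, $P_c$, and either task. As $K\to\infty$, the least risk over all codes converges to
\[ \min_{\text{lattice schemes}}\risk\big(W\,|\,(Z-\phi(W))\bmod\Lambda\big). \]
The minimum is attained, and a minimizing scheme achieves this risk for every $K$.
\end{thm}

{\bf Decoding.} Under a lattice scheme,
\[ (Y-Kc-\phi(T))\bmod\Lambda=(Z-\phi(W))\bmod\Lambda. \]
The receiver estimates $W$ from this quantity, whose law does not depend on $K$.

{\bf Converse.} Take any sequence of codes, and a subsequence that attains the lower limit of their risks. Let $\xi_k=(S_k,X_k)$, and let $\xi_k'$ be an independent copy. By the power constraint, the average over $k$ of the law of $(\xi_k,\xi_k')$ is tight. Pass to a limit $(s,x,s',x')$. Here $s$ and $s'$ have the source law, $s$ is independent of $(s',x')$, and $E\|x\|^2\le mP_c$ by Fatou's lemma.

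Let $\Gamma$ be the closed group generated by the support of $(s-s',x-x')$, and put $\Lambda=\{y:(0,y)\in\Gamma\}$. We claim that
\[ \Gamma=\{(g,y):y\in\phi(g)+\Lambda\} \]
for a homomorphism $\phi$ of the permitted kind. In the digital task, $s-s'$ is uniform, so $\Gamma$ projects onto $F$ and the claim follows. In the analog task, $\Gamma$ is a countable union of translates of a subspace. Since $s-s'$ has a density, this subspace projects onto $\R^n$. So it contains the graph of a linear map, which we take as $\phi$.

With $c=x'-\phi(s')$, we have $x\in\phi(s)+c+\Lambda$ almost surely. Thus $E\|(\phi(s)+c)\bmod\Lambda\|^2\le mP_c$. Since $c$ is independent of $s$, some fixed value of $c$ satisfies the same inequality, and $(\Lambda,\phi,c)$ is a lattice scheme.

The receiver observes $(T,Y)=\sum_k\xi_k+(W,Z)$. By Lemma \ref{lem:many}, its limiting risk is at least $\risk(W|(W,Z)\bmod\Gamma)$. Knowing $(W,Z)\bmod\Gamma$ is the same as knowing $(Z-\phi(W))\bmod\Lambda$. Applying this to asymptotically optimal codes proves the theorem, including attainment of the minimum. \hfill$\square$

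\medskip
{\bf Remarks.} In the analog task, a lattice scheme is modulo-lattice modulation as in \cite{KZ}, with uncoded transmission as the case $\Lambda=\{0\}$.

In the digital task, we may restrict a lattice scheme to the span of the discrete part of $\Lambda$. There the cosets $\phi(g)$ together form a lattice $\Lambda_c\supseteq\Lambda$ of dimension at most $m$. So the optimal code is a nested lattice code with a linear labeling and a fixed dither, as in \cite{NG}, decoded modulo $\Lambda$.

Its error probability can be below $1/2$ only if $\phi$ is injective. In that case $F\cong\Lambda_c/\Lambda$ is generated by $m$ elements. For example, if many transmitters try to convey the XOR of more than $m$ bits in $m$ real channel uses, the limiting error probability is at least $1/2$ at any fixed power.

\section{Conclusion}
\label{sec:conclusion}

When a decoder wants a sum, reduction modulo a lattice is asymptotically optimal among all codes of the same blocklength in the regimes studied here. At high resolution and large source variance, in dimensions $n\le9$ and $n=24$, two encoders already force it. With many terminals it is optimal in every dimension, over digital links and over the Gaussian multiple access channel. Two questions remain open. One is whether Theorem \ref{thm:high}(b) holds in every dimension; by our proof, it would suffice to show that $ab\le\varrho_L^2$ whenever $A+B$ is a packing. The other is whether structure is also forced when $K$ is fixed and $n\to\infty$, which our compactness arguments do not reach.

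\end{document}
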